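\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newcommand{\He}{\mathbf{He}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\Ca}{\mathbb C_\alpha}
\newcommand{\sv}{\bar\sigma}
\newcommand{\gopt}{\gamma_{opt}}
\newcommand{\gup}{\overline{\gamma}}
\newcommand{\glo}{\underline{\gamma}}
\newcommand{\re}{\operatorname{Re}}

\title{\bf A Condition for Exact Finite-Order LMI Design\\
in Systems with Actuator Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider minimizing the $L_2$ gain of a linear system while an invariant
ellipsoid certifies that the actuators do not saturate. Sajjadi-Kia and Jabbari
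showed that dilated matrix inequalities (MIs) do at least as well on this
problem as a common Lyapunov matrix. We compare instead with the optimum over
independent Lyapunov matrices and linear controllers of all orders. Fix a
feasible value of the scalar in the invariant set MI, and suppose that this
optimum exceeds the norm of the disturbance feedthrough. We prove that it is
then exactly the value of one finite LMI problem, built from a suitable finite
list of frequencies. A second finite LMI problem gives the matching lower bound.
Hence controllers of one finite order achieve every level above the optimum, and
for regular plants the optimal gain itself is attained. The result covers state
and output feedback with any number of actuators. Under the same assumptions,
lists chosen in advance give geometric convergence. A second-order example shows
that the improvement over dilated MIs, and over all designs of a prescribed
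order, can be an arbitrarily large factor.
\end{abstract}

\section{INTRODUCTION}

Many closed-loop specifications can be written as matrix inequalities (MIs),
each with its own Lyapunov matrix \cite{BEFB}. When several are imposed on one
controller, synthesis is usually made convex by setting these matrices equal
\cite{SGC}, and performance is lost. Matrix dilation recovers part of the loss
by making a slack matrix the shared variable \cite{OBG,EH,PDSV}.

\smallskip
Sajjadi-Kia and Jabbari \cite{SJ} (see also \cite{SJ2}) applied dilation to
disturbance attenuation with bounded actuators. Their problem combines the
bounded real MI, an invariant set MI and a constraint MI. Their main theorem
\cite[Theorem 4]{SJ} says that, after a search over scalar dilation parameters,
the dilated design is no worse than the conventional one. It does not say how
far either design is from the value $\gopt$ obtained when the objectives share
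nothing but the controller.

\smallskip
The strongest general methods for problems of this type expand the Youla
parameter in a basis. They give linear MIs (LMIs) whose values converge to the
optimum as the controller order tends to infinity \cite{S95,HHB,S00}. Lower
bounds for $H_2/H_\infty$ problems are given in \cite{S99}, and discrete-time
error bounds in terms of the chosen poles in \cite{FHD}. These results do not
give exactness at a finite order, and for the closest classical problem such
exactness is false. Megretski \cite{Meg} showed that the optimal mixed
$H_2/H_\infty$ controller has infinite order when the $H_\infty$ constraint is
not redundant; see also \cite{MKHH}.

\smallskip
We show that the saturation problem behaves differently. Fix a feasible value of
the scalar $\alpha$ in the invariant set MI, and assume that $\gopt$ exceeds the
trivial lower bound set by the feedthrough from disturbance to performance
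output. (With no feedthrough, this means $\gopt>0$.) Then some finite list of
frequencies gives two finite LMI problems, an upper and a lower bound, whose
values both equal $\gopt$ (Theorem~\ref{thm:main}). No dilation parameter
appears. The exact list depends on the optimal solution, so we also bound its
length (Proposition~\ref{prop:length}) and prove error bounds for lists chosen in
advance (Theorem~\ref{thm:rate}). Our controllers may have higher order than the
plant. Theorem~\ref{thm:gap} shows that this is unavoidable: any prescribed order
can lose an arbitrarily large factor, even after a search over $\alpha$.

\smallskip
Several ingredients are known. The Gramian form of the ellipsoid condition is
from \cite{ANP}, and LMIs over a finite basis are used in \cite{HHB,S00}.
Projection onto finitely many reproducing kernels is the idea behind representer
theorems. Khosravi and Smith \cite{KS} use it to approximate an identification
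problem with an $H_\infty$ constraint. Using analyticity to show that an active
set is finite is familiar from Smith's work on channel capacity \cite{Smith}.
The step that gives exactness here is that a single projection preserves the
matrix-valued actuator constraint and changes the frequency response by no more
than a multiple of the available slack.

\smallskip
The plant has $n$ states, $m$ controls and $q$ disturbances:
\begin{equation}\label{plant}
\dot x_p=Ax_p+B_1w+B_2u,\qquad z=C_1x_p+D_{11}w+D_{12}u,\qquad
y=C_2x_p+D_{21}w .
\end{equation}
A controller is a system $\dot x_c=A_cx_c+B_cy$, $u=C_cx_c+D_cy$ of any finite
order. In state feedback, $y=x_p$ and $D_c$ is free, so static gains are
included. In output feedback, $D_c=0$ as in \cite{SJ}. With $x=(x_p,x_c)$, the
closed loop is
\begin{equation}\label{loop}
\dot x=A_{cl}x+B_{cl}w,\qquad z=C_{cl}x+D_{11}w,\qquad u=Kx ,
\end{equation}
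with transfer matrices $T_{zw}$ and $T_{uw}$. The disturbance satisfies
$|w(t)|\le w_{max}$, the actuator limit is $|u(t)|\le u_{lim}$, and
$\rho=u_{lim}/w_{max}$. We write $\He(X)=X+X^T$, $\sv$ for the largest singular
value, and $\deg$ for the McMillan degree.

\section{Equivalent Forms of the Design Specifications}

By the bounded real lemma \cite{BEFB}, $A_{cl}$ is Hurwitz and
$\|T_{zw}\|_\infty<\gamma$ if and only if some $Q_1>0$ satisfies
\begin{equation}\label{brl}
\begin{pmatrix}\He(A_{cl}Q_1)&B_{cl}&Q_1C_{cl}^T\\
\star&-\gamma I&D_{11}^T\\ \star&\star&-\gamma I\end{pmatrix}<0 .
\end{equation}
The invariant set MI and the constraint MI ask for $Q_2>0$ with
\begin{equation}\label{inv}
\begin{pmatrix}\He(A_{cl}Q_2)+\alpha Q_2&B_{cl}\\ \star&-\alpha I\end{pmatrix}<0,
\qquad KQ_2K^T<\rho^2I .
\end{equation}

\noindent\textbf{Standing assumption.} The scalar $\alpha>0$ is fixed, and
(\ref{inv}) is feasible for some controller.

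\smallskip
We define $\gopt$ as the infimum of $\gamma$ subject to (\ref{brl}) and
(\ref{inv}), over all controllers and independent $Q_1,Q_2>0$. Clearly
$\sv(D_{11})\le\gopt<\infty$. This section restates the specifications without
Lyapunov matrices.

\subsection{The Invariant Set and Constraint MIs}

If $V$ is the Laplace transform of a real matrix function $h$, let
\[
\Gamma(V)=\frac1\alpha\int_0^\infty e^{\alpha t}h(t)h(t)^T\,dt,\qquad
\|V\|_\alpha^2=\operatorname{tr}\Gamma(V).
\]

\begin{Lem}[cf.\ \cite{ANP}]\label{lem:gram}
Some $Q_2>0$ satisfies (\ref{inv}) if and only if $A_{cl}+\frac\alpha2I$ is
Hurwitz and $\Gamma(T_{uw})<\rho^2I$. Moreover, $\Gamma(T_{uw})\le\rho^2I$
suffices to exclude saturation from $x(0)=0$.
\end{Lem}

\begin{proof}
Let $\hat A=A_{cl}+\frac\alpha2I$. The first MI in (\ref{inv}) is equivalent to
$\He(\hat AQ_2)+\alpha^{-1}B_{cl}B_{cl}^T<0$. It forces $\hat A$ to be Hurwitz and
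$Q_2>W$, where $W$ solves the corresponding Lyapunov equation. Since
$KWK^T=\Gamma(T_{uw})$, necessity follows. For sufficiency, take $Q_2=W+\tau W'$
with $\He(\hat AW')=-I$ and $\tau>0$ small. Finally, let $h$ be the impulse
response of $T_{uw}$ and $v$ a unit vector. The Cauchy--Schwarz inequality gives
\[
|v^Tu(t)|\le w_{max}\int_0^\infty|v^Th|
\le w_{max}\big(v^T\Gamma(T_{uw})v\big)^{1/2}.\qedhere
\]
\end{proof}

Let $\cH$ be the Hilbert space of scalar $V$ with $\|V\|_\alpha<\infty$. It is the
real Hardy space $H_2$ of the half-plane $\Ca=\{\re s>-\alpha/2\}$, and
$\Gamma(V)$ is the integral of $VV^*/(2\pi\alpha)$ over the line $\partial\Ca$.
Note that the imaginary axis lies in the interior of $\Ca$. In the complexified
space, evaluation at $j\omega$ is represented by the unit vector
$k_\omega(s)=\alpha/(s+\alpha-j\omega)$. In particular,
$\|V\|_\infty\le\|V\|_\alpha$.

Call a real rational matrix \emph{$\alpha$-stable} if it is proper and its poles
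lie in $\re s<-\alpha/2$. An $\alpha$-stable $M$ is \emph{inner} if $M^*M=I$ on
$\partial\Ca$, and \emph{co-inner} if $M^T$ is inner. Such matrices are
contractive in $\Ca$. We use two standard facts.
\begin{itemize}
\item A scalar inner function has the form $b(s)=\pm d(-\alpha-s)/d(s)$, and
$\cH\ominus b\cH$ consists of the strictly proper fractions with denominator $d$
\cite{Walsh}.
\item An $\alpha$-stable matrix of normal rank $r$ is the product of an inner
matrix with $r$ columns and an $\alpha$-stable matrix of rank $r$ throughout $\Ca$
\cite{OV}. The second factor has a rational right inverse without poles in
$\Ca$. This inverse can be chosen $\alpha$-stable if the rank is also $r$ on
$\partial\Ca\cup\{\infty\}$.
\end{itemize}

\subsection{Achievable Closed Loops}

Call the plant \emph{regular} if $A$ has no eigenvalue on $\partial\Ca$ and, in
output feedback, $C_2(sI-A)^{-1}B_1+D_{21}$ has constant rank on
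$\partial\Ca\cup\{\infty\}$. Regularity is needed only for attaining the optimum.

\begin{Lem}\label{lem:param}
There are an $m\times m$ inner $M$ with $\deg\det M\le n$, an $r\times q$
co-inner $\Theta$, $\alpha$-stable $V_0,T_0$ with $V_0(\infty)=0$ and
$T_0(\infty)=D_{11}$, and a proper rational $T_1$ without poles in $\Ca$, such
that the following statements hold for
\[
\cV=V_0+M\cH^{m\times r},\qquad T[V]=T_0+T_1M^{-1}(V-V_0)\Theta .
\]
\begin{enumerate}
\item[(a)] Every controller that makes $A_{cl}+\frac\alpha2I$ Hurwitz realizes
some $V\in\cV$, in the sense that $T_{uw}=V\Theta$ and $T_{zw}=T[V]$.
\item[(b)] Every rational $V\in\cV$ is a $\|\cdot\|_\alpha$-limit of elements of
$\cV$ realized by such controllers of order at most $\deg V+c_0$. The constant
$c_0$ depends only on the plant and $\alpha$. For a regular plant, $V$ itself is
so realized.
\end{enumerate}
\end{Lem}

\begin{proof}
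By the standing assumption, there is $F$ such that $A_F=A+B_2F$ has its
eigenvalues in $\re s<-\alpha/2$. Put
\[
\hat M=I+F(sI-A_F)^{-1}B_2,\qquad
\hat T=D_{12}+(C_1+D_{12}F)(sI-A_F)^{-1}B_2 .
\]
We first check that the closed loops in (a) are exactly those of the form
\begin{equation}\label{youla}
T_{uw}=(\hat S+\hat MZ)\hat N,\qquad T_{zw}=T_0+\hat TZ\hat N ,
\end{equation}
with $Z$ strictly proper and $\alpha$-stable, and that controller order $n+\deg Z$
suffices. Here $T_0$ is the closed loop for $Z=0$.

\emph{State feedback.} Take $\hat S=F(sI-A_F)^{-1}$ and $\hat N=B_1$. Given a
minimal realization $Z=C_z(sI-A_z)^{-1}B_z$, use the controller
\[
\xi=x_c+B_zx_p,\qquad u=Fx_p+C_z\xi,\qquad \dot x_c=A_z\xi-B_z(Ax_p+B_2u).
\]
Then $\dot\xi=A_z\xi+B_zB_1w$, so $u-Fx_p=ZB_1w$, which gives (\ref{youla}). The
closed-loop eigenvalues are those of $A_F$ and $A_z$. Conversely, every state
feedback controller has $B_{cl}=[I\ \,0]^TB_1$. Thus $u-Fx_p=ZB_1w$ with
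$Z=(K-[F\ \,0])(sI-A_{cl})^{-1}[I\ \,0]^T$.

\emph{Output feedback.} The standing assumption also gives $L$ such that
$A_L=A+LC_2$ has its eigenvalues in $\re s<-\alpha/2$. Take
\[
\hat S=-F(sI-A_F)^{-1}L,\qquad \hat N=D_{21}+C_2(sI-A_L)^{-1}(B_1+LD_{21}).
\]
Then (\ref{youla}) is the observer-based Youla parametrization
\cite[Ch.~12]{ZDG}, applied after a shift by $\alpha/2$. The controller is
strictly proper exactly when $Z$ is.

Now factor $\hat M=MM_o$ and, by transposition, $\hat N=N_o\Theta$. Neither
$M_o^{-1}$ nor a suitable left inverse $N_o^+$ has poles in $\Ca$, and $M_o^{-1}$
is proper. Since $\det\hat M=\det(sI-A)/\det(sI-A_F)$, we have $\deg\det M\le n$.
Set $V_0=\hat SN_o$ and $T_1=\hat TM_o^{-1}$. Statement (a) holds with
$V=V_0+MM_oZN_o$.

For (b), let $R=M^{-1}(V-V_0)$, which is strictly proper and $\alpha$-stable. Let
$\zeta_1,\dots,\zeta_l$ list the poles of $M_o^{-1}$ and those of $N_o^+$ on
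$\partial\Ca$, with multiplicity. Let $k\ge0$ be the order of the pole of $N_o^+$
at infinity. For $\tau>0$ put
\[
\phi_\tau(s)=\big(1+\tau(s+\tfrac\alpha2)\big)^{-k}
\prod_{i=1}^l\frac{s-\zeta_i}{s-\zeta_i+\tau},\qquad
Z_\tau=\phi_\tau M_o^{-1}RN_o^+ .
\]
Then $Z_\tau$ is strictly proper and $\alpha$-stable, and $\deg Z_\tau-\deg V$ is
bounded above independently of $V$ and $\tau$. The parameter $Z_\tau$ realizes
$V_0+M\phi_\tau R$. On $\partial\Ca$ we have $|\phi_\tau|\le1$, and $\phi_\tau\to1$
almost everywhere as $\tau\to0$. Dominated convergence gives
$V_0+M\phi_\tau R\to V$. For a regular plant, $\hat M$ and $\hat N$ have constant
rank on $\partial\Ca\cup\{\infty\}$, so we may take $\phi_\tau=1$.
\end{proof}

Since $\Theta$ is co-inner and $M$ is inner, for $V,V'\in\cV$ we have
\begin{equation}\label{lip}
\Gamma(V\Theta)=\Gamma(V),\qquad
\|T[V]-T[V']\|_\infty\le\|T_1\|_\infty\|V-V'\|_\alpha .
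\end{equation}
Each $T[V]$ is analytic in $\Ca$. By the Riemann--Lebesgue lemma,
$T[V](j\omega)\to D_{11}$ as $|\omega|\to\infty$. Define
\[
\cF=\{V\in\cV:\ \Gamma(V)\le\rho^2I\}.
\]
This set is closed, bounded and convex.

\subsection{A Projection That Preserves the Actuator Constraint}

A \emph{list} $\Omega=(\omega_1,\dots,\omega_N)$ is a finite multiset of real
numbers that is invariant under $\omega\mapsto-\omega$. Put
\[
b_0=\det M,\qquad
b_\Omega(s)=\prod_{k=1}^N\frac{s-j\omega_k}{s+\alpha-j\omega_k},\qquad
\cK_\Omega=\cH\ominus b_0b_\Omega\cH .
\]
The function $b_\Omega$ is inner, $\dim\cK_\Omega\le n+N$, and
\begin{equation}\label{bmod}
|b_\Omega(j\omega)|^2=\prod_{k=1}^N
\frac{(\omega-\omega_k)^2}{(\omega-\omega_k)^2+\alpha^2}.
\end{equation}
Let $V_\Omega$ be the entrywise orthogonal projection of $V$ onto $\cK_\Omega$,
and let $\cF_\Omega=\cF\cap\cK_\Omega^{m\times r}$. The empty list $\emptyset$ is
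allowed. Fix a positive number $\kappa\ge\rho\|T_1\|_\infty$.

\begin{Lem}\label{lem:proj}
If $V\in\cF$, then $\Gamma(V_\Omega)\le\Gamma(V)$ and $V_\Omega\in\cF_\Omega$. For
all real $\omega$,
\begin{align}
\sv\big(T[V_\Omega](j\omega)-T[V](j\omega)\big)
&\le\kappa\,|b_\Omega(j\omega)|,\label{near}\\
\sv\big(T[V_\Omega](j\omega)-T[V_\emptyset](j\omega)\big)
&\le\kappa\,\big(1-|b_\Omega(j\omega)|^2\big)^{1/2}.\label{far}
\end{align}
\end{Lem}

\begin{proof}
The orthogonal decomposition
$\cH=\cK_\emptyset\oplus b_0(\cH\ominus b_\Omega\cH)\oplus b_0b_\Omega\cH$ gives
\[
V=V_\emptyset+b_0W_1+b_0b_\Omega W_2,\qquad V_\Omega=V_\emptyset+b_0W_1 ,
\]
where the entries of $W_1$ are orthogonal to $b_\Omega\cH$. Entries of different
summands are orthogonal, so
$\Gamma(V)=\Gamma(V_\emptyset)+\Gamma(W_1)+\Gamma(W_2)$. Hence
$\Gamma(V_\Omega)\le\Gamma(V)$ and $\Gamma(W_i)\le\rho^2I$. The adjugate
$M'=b_0M^{-1}$ is inner, and $V-V_\Omega=M(M'b_\Omega W_2)$. Thus
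$V_\Omega\in\cV$. Moreover,
\[
T[V]-T[V_\Omega]=b_\Omega T_1M'W_2\Theta,\qquad
T[V_\Omega]-T[V_\emptyset]=T_1M'W_1\Theta .
\]
For a complex unit vector $v$, the row $v^*W_i$ has norm at most $\rho$. Pairing
it with $k_\omega$ gives $\sv(W_2(j\omega))\le\rho$. The component of $k_\omega$ in
$b_\Omega\cH$ is $\overline{b_\Omega(j\omega)}\,b_\Omega k_\omega$, of norm
$|b_\Omega(j\omega)|$. Therefore
$\sv(W_1(j\omega))\le\rho(1-|b_\Omega(j\omega)|^2)^{1/2}$. Both estimates follow,
since $M'$ and $\Theta$ are contractive on the imaginary axis.
\end{proof}

\section{The multi-objective problem solved by finite LMIs}

Fix a list $\Omega$ and an orthonormal basis $\varphi_1,\dots,\varphi_p$ of
$\cK_\Omega$. Write $V=\sum_iY_i\varphi_i$ and $Y=[Y_1\ \cdots\ Y_p]$, so that
$\Gamma(V)=YY^T$. The condition $V\in\cV$ says that $M^{-1}(V-V_0)$ has no pole in
$\Ca$. This is a finite system of linear equations in $Y$. On its solution set,
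$T[V]$ is stable, rational and affine in $Y$. Stacking realizations of its
finitely many terms gives
\[
T[V]=D_{11}+\mathcal C(Y)(sI-\mathcal A)^{-1}\mathcal B ,
\]
where $\mathcal A$ and $\mathcal B$ are fixed, $\mathcal A$ is Hurwitz, and
$\mathcal C$ is affine. We compare three designs at the same $\alpha$.

\begin{itemize}
\item \textbf{Algorithm 1} (common Lyapunov matrix). Minimize $\gamma$ subject to
(\ref{brl}) and (\ref{inv}) with $Q_1=Q_2$, using a static gain in state feedback
and a controller of order $n$ in output feedback. The infimum is $\gamma_{con}$.

\item \textbf{Algorithm 2} (dilated MIs, \cite{SJ}). Over the same controllers,
minimize $\gamma$ subject to the three dilated MIs of \cite{SJ} with a common slack
matrix. The infimum, taken also over the three dilation parameters, is
$\gamma_{dil}$.

\item \textbf{Algorithm 3} (frequency list). Minimize $\gamma$ over $X>0$ and $Y$,
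subject to the linear equations above and
\begin{equation}\label{alg3}
\begin{pmatrix}\He(X\mathcal A)&X\mathcal B&\mathcal C(Y)^T\\
\star&-\gamma I&D_{11}^T\\ \star&\star&-\gamma I\end{pmatrix}<0,\qquad
\begin{pmatrix}-I&Y^T\\ \star&-\rho^2I\end{pmatrix}<0 .
\end{equation}
The infimum is $\gup(\Omega)$. Then solve the same problem with the first LMI
replaced by the $N$ LMI conditions $\sv(T[V](j\omega_k))<\gamma$. That infimum is
$\glo(\Omega)$, with $\glo(\emptyset)=0$.
\end{itemize}

\begin{Lem}\label{lem:values}
Algorithm 3 is feasible for every list $\Omega$, and
\[
\gup(\Omega)=\min_{V\in\cF_\Omega}\|T[V]\|_\infty,\qquad
\glo(\Omega)=\min_{V\in\cF}\max_k\sv(T[V](j\omega_k)),\qquad
\gopt=\min_{V\in\cF}\|T[V]\|_\infty .
\]
For every $\gamma>\gup(\Omega)$, some controller of order at most $m(n+N)+c_0$
satisfies (\ref{brl}) and (\ref{inv}).
\end{Lem}

\begin{proof}
The standing assumption and Lemmas~\ref{lem:gram} and~\ref{lem:param}(a) give
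$V^s\in\cV$ with $\Gamma(V^s)<\rho^2I$. By Lemma~\ref{lem:proj}, $V^s_\Omega$ has
the same property. Convex combinations with $V^s_\Omega$ show that the elements
with $\Gamma<\rho^2I$ are dense in $\cF_\Omega$. All the minima exist, because the
objectives are convex and continuous and the sets are weakly compact. The bounded
real lemma now gives feasibility and the first formula. The second formula holds
in the same way with $\cF_\Omega$ in place of $\cF$. These two minima agree,
since by (\ref{near}) projection does not change $T[V](j\omega_k)$.

If $\gamma>\gup(\Omega)$, choose $V\in\cF_\Omega$ with $\Gamma(V)<\rho^2I$ and
$\|T[V]\|_\infty<\gamma$. Each row of $V$ has degree at most $n+N$. By
Lemma~\ref{lem:param}(b) and (\ref{lip}), a controller of the stated order keeps
both strict inequalities. It satisfies (\ref{brl}) and (\ref{inv}) by the bounded
real lemma and Lemma~\ref{lem:gram}. In particular, $\gopt\le\gup(\Omega)$.

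Now let $\Omega$ consist of $N$ zeros. The spaces $b_0b_\Omega\cH$ decrease to
$\{0\}$ as $N\to\infty$, since a common element vanishes to infinite order at
$s=0$. So $V_\Omega\to V$ for each $V\in\cF$, and (\ref{lip}) gives
$\gopt\le\|T[V]\|_\infty$. The reverse inequality in the third formula follows
from Lemmas~\ref{lem:gram} and~\ref{lem:param}(a).
\end{proof}

We can now state the main result.

\begin{Thm}[Multi-objective]\label{thm:main}
Consider state or output feedback under the standing assumption.
\begin{enumerate}
\item[(a)] For every list, $\glo(\Omega)\le\gopt\le\gup(\Omega)$.
\item[(b)] If $\gopt>\sv(D_{11})$, there is a list $\Omega_*$, of finite length
$N_*$, such that
\[
\glo(\Omega_*)=\gup(\Omega_*)=\gopt\le\gamma_{dil}\le\gamma_{con}.
\]
Consequently, controllers of order at most $m(n+N_*)+c_0$ satisfy (\ref{brl}) and
(\ref{inv}) for every $\gamma>\gopt$.
\item[(c)] If $\gopt>\sv(D_{11})$ and the plant is regular, a stabilizing
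controller with the same order bound has $\|T_{zw}\|_\infty=\gopt$ and
$\Gamma(T_{uw})\le\rho^2I$. It never saturates from $x(0)=0$.
\end{enumerate}
\end{Thm}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:values}. The dilated MIs of Algorithm 2 imply
(\ref{brl}) and (\ref{inv}) for the same controller, $\gamma$ and $\alpha$
\cite[Theorems 1--3]{SJ}. Hence $\gopt\le\gamma_{dil}$. The inequality
$\gamma_{dil}\le\gamma_{con}$ is \cite[Theorem 4]{SJ}.

Write $\gamma=\gopt$ and assume $\gamma>\sv(D_{11})$. The minimizers of
$\|T[V]\|_\infty$ over $\cF$ form a nonempty closed convex set. Let $V^\circ$ be its
element of least norm $\|\cdot\|_\alpha$, and put $T=T[V^\circ]$.

\emph{Step 1: there are finitely many active frequencies.} The function
\begin{equation}\label{f}
f(\omega)=\det\big(\gamma^2I-T(-j\omega)^TT(j\omega)\big)
\end{equation}
is even and analytic in the strip $|\operatorname{Im}\omega|<\alpha/2$. On the real
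line it is nonnegative, and it vanishes exactly where $\sv(T(j\omega))=\gamma$. At
$\pm\infty$ it tends to $\det(\gamma^2I-D_{11}^TD_{11})>0$. So $f$ has finitely many
real zeros, each of finite multiplicity. It has at least one, because
$\|T\|_\infty=\gamma>\sv(D_{11})$. Let $\Omega_*$ list these zeros with multiplicity,
and put $b=b_{\Omega_*}$.

\emph{Step 2: the slack dominates $|b|$.} By (\ref{bmod}), the ratio
$f(\omega)/|b(j\omega)|$ extends to a positive continuous function with a positive
limit at $\pm\infty$. It is therefore bounded away from zero. The eigenvalues of
the matrix in (\ref{f}) lie in $[0,\gamma^2]$, so
$f(\omega)\le2\gamma^{2q-1}\big(\gamma-\sv(T(j\omega))\big)$. Hence there is $c>0$
with
\begin{equation}\label{slack}
\sv(T(j\omega))\le\gamma-c\,|b(j\omega)|\qquad\text{for all real }\omega .
\end{equation}

\emph{Step 3: the upper bound is exact.} Choose $0<\tau\le\min(1,c/\kappa)$ and put
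$V'=(1-\tau)V^\circ+\tau V^\circ_{\Omega_*}$. By Lemma~\ref{lem:proj}, $V'\in\cF$.
By (\ref{near}) and (\ref{slack}),
\[
\sv(T[V'](j\omega))\le\gamma-(c-\tau\kappa)|b(j\omega)|\le\gamma .
\]
Thus $V'$ is also a minimizer. Orthogonality gives
\[
\|V'\|_\alpha^2=\|V^\circ\|_\alpha^2
-\tau(2-\tau)\|V^\circ-V^\circ_{\Omega_*}\|_\alpha^2 .
\]
Since $V^\circ$ has least norm, $V^\circ=V^\circ_{\Omega_*}$. So $V^\circ$ is rational,
lies in $\cF_{\Omega_*}$, and $\gup(\Omega_*)=\gamma$.

\emph{Step 4: the lower bound is exact.} Suppose that some $V\in\cF$ has
$\sv(T[V](j\omega))<\gamma$ at all points of $\Omega_*$. Then there are $c_1>0$ and
an open neighborhood of $\Omega_*$ on which $\sv(T[V](j\omega))\le\gamma-c_1$.
Outside that neighborhood, $\sv(T(j\omega))\le\gamma-c_2$ for some $c_2>0$, by
continuity and the limit at infinity. For small $\tau>0$ it follows that
$\|T[(1-\tau)V^\circ+\tau V]\|_\infty<\gamma$. This contradicts
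Lemma~\ref{lem:values}, so $\glo(\Omega_*)=\gamma$.

The order bound in (b) follows from Lemma~\ref{lem:values}. For (c), apply
Lemma~\ref{lem:param}(b) to $V^\circ$, and then Lemma~\ref{lem:gram}.
\end{proof}

The proof also locates the poles of $V^\circ$. They are among the reflections in
$\partial\Ca$ of the eigenvalues of $A$ in $\Ca$, and the points
$-\alpha+j\omega_k$, where $\omega_k$ runs over the peak frequencies of the optimal
closed loop. In state feedback $\Theta$ can be taken constant, so $T_{uw}$ has no
other poles.

\smallskip
The length $N_*$ can be bounded without knowing $V^\circ$. The bound is far too
large for numerical use, but it shows which quantities control the order. Let
\[
\beta=\sup_{V\in\cF}\|T[V]-D_{11}\|_{\alpha/2},
\]
where the norm is defined with $\alpha/2$ in place of $\alpha$. This is finite,
because $\cF$ is bounded, $\|\cdot\|_{\alpha/2}\le\sqrt2\|\cdot\|_\alpha$, and $T_1$
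and $\Theta$ are bounded on $\re s\ge-\alpha/4$.

\begin{Prop}\label{prop:length}
Suppose $\delta=\gopt-\sv(D_{11})>0$, and let $\chi=\max(\gopt,\beta)/\delta$. The
list in Theorem~\ref{thm:main} can be chosen with
\[
N_*\le24\pi q\,\chi^3\log(14\chi^2)\,e^{16\pi^2\chi^2}.
\]
\end{Prop}

\begin{proof}
Keep the notation of the previous proof and put $E=T-D_{11}$. The Cauchy--Schwarz
inequality gives $\sv(E(s))\le\sqrt2\beta$ for $\re s\ge-\alpha/8$. By Cauchy's
estimate, $E(j\omega)$ is Lipschitz in $\omega$ with constant $12\beta/\alpha$.
Parseval's identity gives $\int\sv(E(j\omega))^2d\omega\le\pi\alpha\beta^2$. So the
open set $\mathcal O=\{\omega:\sv(E(j\omega))>\delta/2\}$ has measure at most
$4\pi\alpha\chi^2$.

At a real zero of $f$ we have $\sv(E(j\omega))\ge\delta$. Such a zero therefore lies
in a component of $\mathcal O$ of length at least $\alpha/(12\chi)$. There are at
most $48\pi\chi^3$ such components.

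At an endpoint $\omega_e$ of one of them, $\sv(T(j\omega_e))\le\gamma-\delta/2$, so
$f(\omega_e)\ge(\delta^2/2)^q$. In the strip $|\operatorname{Im}\omega|<\alpha/8$,
\[
|f|\le\big(\gamma^2+(\gamma+\sqrt2\beta)^2\big)^q\le(7\chi^2\delta^2)^q .
\]
The function $\tanh(2\pi(\omega-\omega_e)/\alpha)$ maps this strip conformally onto
the unit disc. It maps the component into the disc of radius $\tanh(8\pi^2\chi^2)$.
By Jensen's formula, the component contains at most
$q\log(14\chi^2)/\log\coth(8\pi^2\chi^2)$ zeros. Finally, use
$\log\coth x\ge2e^{-2x}$ and sum over the components.
\end{proof}

\subsection{Lists Chosen in Advance}

Theorem~\ref{thm:main}(a) certifies the accuracy of any trial list. The next
theorem gives error bounds for two families of lists that need no knowledge of the
peak frequencies.

\begin{Thm}\label{thm:rate}
Under the standing assumption, the following hold.
\begin{enumerate}
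\item[(a)] If $\gopt>\sv(D_{11})$, there are $C>0$ and $\theta\in(0,1)$, depending
on the problem, such that the list $\Omega$ of $N$ zeros satisfies
$\gup(\Omega)\le\gopt+C\theta^N$ for all $N$.

\item[(b)] Let $\gamma\ge\gopt$ and $0<\delta\le\gamma-\sv(D_{11})$. Choose an
integer $k_0\ge0$ such that
\[
\sv\big(T[V](j\omega)-D_{11}\big)\le\delta/3\qquad
\text{for all }V\in\cF_\emptyset\text{ and }|\omega|\ge k_0\alpha .
\]
For an integer $\ell\ge1$, put $\mu=1+3\kappa/\delta$, $g=\lceil2\ell\mu^2\rceil$ and
$J=\lceil\ell\mu\rceil$. Let $\Omega$ contain $\ell$ copies of $k\alpha$ for each
integer $k$ with $|k|\le k_0+Jg$. Then
\[
\gup(\Omega)\le\gamma+2^{1-\ell}\kappa,\qquad
N\le\ell(2k_0+1)+12\ell^3\mu^3 .
\]
\end{enumerate}
\end{Thm}

The integer $k_0$ exists because $\cF_\emptyset$ is bounded and finite-dimensional.
If $\gopt>\sv(D_{11})$, we can take $\gamma=\gopt$ in (b), and only a positive lower
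bound $\delta$ on their difference is needed. If $\gopt=\sv(D_{11})$, part (b) applies
with $\gamma=\gopt+\delta$ for any $\delta>0$.

\begin{proof}
(a) The functions $e_k=\alpha s^k/(s+\alpha)^{k+1}$ are orthonormal in $\cH$, and
$e_0,\dots,e_{N-1}\in\cK_\Omega$. By the proof of Theorem~\ref{thm:main}, $V^\circ$ is
strictly proper and $\alpha$-stable. So $(s+\alpha)V^\circ(s)$, as a function of
$s/(s+\alpha)$, is analytic on a neighborhood of the closed unit disc. Its Taylor
series expresses $V^\circ$ in the functions $e_k$ with geometrically decaying
coefficients. Hence $\|V^\circ-V^\circ_\Omega\|_\alpha=O(\theta^N)$ for some
$\theta<1$. Now use Lemma~\ref{lem:proj} and (\ref{lip}).

(b) We average nested projections, in the spirit of de la Vall\'ee Poussin means.
For $0\le i\le J$, put $a_i=(k_0+ig)\alpha$ and let $\Omega_i$ be the part of $\Omega$
in $[-a_i,a_i]$. Take $V\in\cF$ with $\|T[V]\|_\infty\le\gamma$, and write
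$\sigma_i(\omega)=\sv(T[V_{\Omega_i}](j\omega))$. We claim that
\begin{equation}\label{three}
\sigma_i(\omega)\le
\begin{cases}
\gamma+2^{-\ell}\kappa,&|\omega|\le a_i,\\
\gamma+\kappa,&\text{for all }\omega,\\
\gamma-\delta/3,&|\omega|\ge a_i+g\alpha .
\end{cases}
\end{equation}
If $|\omega|\le a_i$, some point of $\Omega_i$ is within $\alpha/2$ of $\omega$, so
(\ref{bmod}) gives $|b_{\Omega_i}(j\omega)|\le5^{-\ell/2}\le2^{-\ell}$. The first two
bounds thus follow from (\ref{near}). If $|\omega|\ge a_i+g\alpha$, then (\ref{bmod})
gives
\[
1-|b_{\Omega_i}(j\omega)|^2\le\ell\sum_{k\ge g}k^{-2}\le 2\ell/g\le\mu^{-2}.
\]
By (\ref{far}) and the choice of $k_0$, we get
$\sigma_i(\omega)\le\sv(D_{11})+\delta/3+\kappa/\mu\le\gamma-\delta/3$. This proves
(\ref{three}).

Put $s_i=(1-1/\mu)^{J-i}$ for $0\le i\le J$, $s_{-1}=0$, and
$\lambda_i=s_i-s_{i-1}$. These weights are positive, sum to one, and satisfy
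\[
\lambda_0\le e^{-J/\mu}\le2^{-\ell},\qquad
\kappa\lambda_i=\tfrac\delta3\,s_{i-1}\quad(i\ge1).
\]
Let $V'=\sum_i\lambda_iV_{\Omega_i}\in\cF_\Omega$. If $|\omega|\le a_0$, the first
bound in (\ref{three}) applies to every term. Otherwise, let $i$ be the largest
index with $a_i<|\omega|$. Apply the first bound to indices above $i$, the second
to $i$, and the third to indices below $i$. This gives
\[
\sv(T[V'](j\omega))\le\gamma+2^{-\ell}\kappa+\kappa\lambda_i-\tfrac\delta3s_{i-1}
\le\gamma+2^{1-\ell}\kappa .
\]
The bound on $N$ follows from $J\le2\ell\mu$ and $g\le3\ell\mu^2$.
\end{proof}

\subsection{Example: State and Output Feedback}

The following example, which needs no numerical computation, shows how large the
improvement can be. Consider
\begin{equation}\label{ex}
\dot x_1=-2x_1+w_1,\qquad \dot x_2=-4x_2+5w_2,\qquad z=x_1+x_2-u,\qquad
y=(x_1,x_2),
\end{equation}
with $\rho=\sqrt2\,(1-\eta)$. The plant is fixed and only the actuator limit varies.
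The control $u=0$ satisfies the standing assumption for every $\alpha\in(0,4)$.

\begin{Thm}\label{thm:gap}
Consider (\ref{ex}) with $0<\eta<1/12$, in state or output feedback.
\begin{enumerate}
\item[(a)] For $\alpha=3$ we have $0<\gopt\le72\eta^2$. In particular,
Theorem~\ref{thm:main}(b) applies.
\item[(b)] If a static gain satisfies (\ref{brl}) and (\ref{inv}) for some
$\alpha>0$, then $\gamma\ge\eta/2$.
\item[(c)] If a controller of order $\nu$ satisfies (\ref{brl}) and (\ref{inv}) for
some $\alpha>0$, then $\gamma\ge17^{-\nu-2}\eta$.
\end{enumerate}
\end{Thm}

\begin{proof}
Every closed loop has the eigenvalue $-2$, so (\ref{inv}) forces $\alpha<4$. Put
\[
G=\Big[\frac1{s+2}\quad\frac5{s+4}\Big],\qquad
\psi(\alpha)=\alpha\|G\|_\alpha^2=\frac1{4-\alpha}+\frac{25}{8-\alpha}.
\]
The function $\psi$ is convex on $(0,4)$, with $\psi(3)=6$ and $\psi'(3)=2$. Hence
$\psi(\alpha)\ge2\alpha$, that is, $\|G\|_\alpha\ge\sqrt2$, with equality at
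$\alpha=3$. In Lemma~\ref{lem:param} we may take $F=0$ and $L=0$. This gives
$\Theta=I$, $\cV=\cH^{1\times2}$ and $T[V]=G-V$.

(a) Define $\tau>0$ by $e^{-\tau}=12\eta$. Obtain $V$ from $G$ by setting the impulse
response of the first entry to zero after time $\tau$. Then
\[
\|V\|_3^2=2-\tfrac13e^{-\tau}=2-4\eta\le\rho^2,\qquad
\|G-V\|_\infty=\tfrac12e^{-2\tau}=72\eta^2 .
\]
Lemma~\ref{lem:values} gives the upper bound. The minimum in that lemma is attained
and $G\notin\cF$, so $\gopt>0$.

(b) For $u=k_1x_1+k_2x_2$ we have $T_{zw}(0)=[(1-k_1)/2\ \ \,5(1-k_2)/4]$. If
$\gamma<\eta/2$, then $k_1,k_2>1-\eta$. Hence
$\|T_{uw}\|_\alpha>(1-\eta)\|G\|_\alpha\ge\rho$, contrary to Lemma~\ref{lem:gram}.

(c) Write $T_{zw}=[E_1\ E_2]$ and $U=T_{uw}=G-T_{zw}$. Let $a=\min(\alpha,18/5)$. We
first show that
\begin{equation}\label{bw}
|E_1(2-a)|\le17^{\nu+2}\gamma,\qquad |E_2(4-a)|\le\gamma .
\end{equation}
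The maximum principle gives the second bound, and also the first when $a\le2$. For
$a>2$ we use the classical Bernstein--Walsh argument \cite{Walsh}. The function $E_1$
has at most $\nu+2$ poles $p_i$, all with $\re p_i<-a/2$. The product
$E_1(s)\prod_i(s-p_i)/(s+\bar p_i)$ is bounded and analytic in the left half-plane, so
its modulus there is at most $\gamma$. At $s_0=2-a$ we have $|s_0|<a/2$ and
\[
\Big|\frac{s_0+\bar p_i}{s_0-p_i}\Big|
\le\frac{|\re p_i|+|s_0|}{|\re p_i|-|s_0|}
\le\frac{3a/2-2}{2-a/2}\le17 .
\]
This proves (\ref{bw}).

In the inner product of $\|\cdot\|_a$ we have
$a\langle T_{zw},G\rangle_a=E_1(2-a)+5E_2(4-a)$. Since $\psi(a)>3$, (\ref{bw}) gives
$\langle T_{zw},G\rangle_a\le17^{\nu+2}\gamma\|G\|_a^2$. Therefore
\[
\|U\|_a\ge\frac{\langle U,G\rangle_a}{\|G\|_a}\ge(1-17^{\nu+2}\gamma)\|G\|_a .
\]
Also $\psi(a)\ge2\alpha$. This was shown above for $a=\alpha$, and otherwise
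$\psi(18/5)>8>2\alpha$. If $17^{\nu+2}\gamma<\eta$, then
\[
\alpha\|U\|_\alpha^2\ge a\|U\|_a^2>(1-\eta)^2\psi(a)\ge\alpha\rho^2 ,
\]
contrary to Lemma~\ref{lem:gram}.
\end{proof}

Thus, even when Algorithm 2 is optimized over $\alpha$ and all its dilation parameters,
its value exceeds that of Algorithm 3 (with $\alpha=3$ and the list $\Omega_*$) by a
factor of at least $1/(144\eta)$ in state feedback. In output feedback the factor is at
least $17^{-4}/(72\eta)$. Both tend to infinity as $\eta\to0$.

\smallskip
By part (c), no other dilation of (\ref{brl}) and (\ref{inv}) with a prescribed
controller order avoids an unbounded loss. To reach $\gamma\le72\eta^2$, the order must
be at least $\log_{17}(1/(72\eta))-2$. So the order in Theorem~\ref{thm:main} cannot be
bounded by the plant dimensions alone.

\smallskip
The example also shows that the hypothesis $\gopt>\sv(D_{11})$ cannot be dropped from
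Theorem~\ref{thm:main}(b). For $\eta=0$ and $\alpha=3$ we have $\gopt=0$, and the only
minimizer is $V=G$. Its poles are not on the line $\re s=-3$, so $\gup(\Omega)>0$ for
every list.

\section{CONCLUSIONS}

For each feasible $\alpha$ with $\gopt>\sv(D_{11})$, the saturation problem with
independent Lyapunov matrices is solved exactly by a finite LMI problem, and a second
one certifies optimality. This strengthens the comparison theorem of \cite{SJ} to
optimality over linear controllers of all orders. For this problem, it also replaces the
asymptotic guarantee of Youla expansions by exactness at a finite order.

Exactness refers to the MIs (\ref{brl}) and (\ref{inv}). The ellipsoid condition remains
only sufficient for avoiding saturation, and $\alpha$ is still chosen by a line search.
We have not given a finite procedure for finding $\Omega_*$. The lists of
Theorem~\ref{thm:rate} give any prescribed accuracy without it.

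\begin{thebibliography}{99}

\bibitem{BEFB} S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan,
\emph{Linear Matrix Inequalities in System and Control Theory}, SIAM, 1994.

\bibitem{SGC} C. Scherer, P. Gahinet and M. Chilali, ``Multiobjective
output-feedback control via LMI optimization,'' \emph{IEEE Trans. Automat.
Control}, vol. 42, 1997.

\bibitem{OBG} M. C. de Oliveira, J. Bernussou and J. C. Geromel, ``A new
discrete-time robust stability condition,'' \emph{Systems Control Lett.},
vol. 37, 1999.

\bibitem{EH} Y. Ebihara and T. Hagiwara, ``New dilated LMI characterizations for
continuous-time multiobjective controller synthesis,'' \emph{Automatica},
vol. 40, 2004.

\bibitem{PDSV} G. Pipeleers, B. Demeulenaere, J. Swevers and L. Vandenberghe,
``Extended LMI characterizations for stability and performance of linear
systems,'' \emph{Systems Control Lett.}, vol. 58, 2009.

\bibitem{SJ} S. Sajjadi-Kia and F. Jabbari, ``Dilated matrix inequalities for
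control design in systems with actuator constraint,'' arXiv, February 2013.

\bibitem{SJ2} S. Sajjadi-Kia and F. Jabbari, ``On bounded real matrix inequality
dilation,'' \emph{Int. J. Control}, 2012.

\bibitem{S95} C. W. Scherer, ``Multiobjective $H_2/H_\infty$ control,''
\emph{IEEE Trans. Automat. Control}, vol. 40, 1995.

\bibitem{HHB} H. A. Hindi, B. Hassibi and S. P. Boyd, ``Multiobjective
$H_2/H_\infty$-optimal control via finite dimensional $Q$-parametrization and
linear matrix inequalities,'' \emph{Proc. American Control Conf.}, 1998.

\bibitem{S00} C. W. Scherer, ``An efficient solution to multi-objective control
problems with LMI objectives,'' \emph{Systems Control Lett.}, vol. 40, 2000.

\bibitem{S99} C. W. Scherer, ``Lower bounds in multi-objective $H_2/H_\infty$
problems,'' \emph{Proc. IEEE Conf. Decision and Control}, 1999.

\bibitem{FHD} M. W. Fisher, G. Hug and F. D\"orfler, ``Approximation by simple
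poles, Part II: System level synthesis beyond finite impulse response,''
arXiv:2203.16765.

\bibitem{Meg} A. Megretski, ``On the order of optimal controllers in the mixed
$H_2/H_\infty$ control,'' \emph{Proc. IEEE Conf. Decision and Control}, 1994.

\bibitem{MKHH} V. Malik, T. Kargin, J. Hajar and B. Hassibi, ``Optimal
infinite-horizon mixed $H_2/H_\infty$ control,'' arXiv:2409.20020.

\bibitem{ANP} J. Abedor, K. Nagpal and K. Poolla, ``A linear matrix inequality
approach to peak-to-peak gain minimization,'' \emph{Int. J. Robust Nonlinear
Control}, vol. 6, 1996.

\bibitem{KS} M. Khosravi and R. S. Smith, ``Kernel-based identification with
frequency domain side-information,'' arXiv:2111.00410.

\bibitem{Smith} J. G. Smith, ``The information capacity of amplitude- and
variance-constrained scalar Gaussian channels,'' \emph{Information and Control},
vol. 18, 1971.

\bibitem{Walsh} J. L. Walsh, \emph{Interpolation and Approximation by Rational
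Functions in the Complex Domain}, American Mathematical Society, 1935.

\bibitem{OV} C. Oar\u a and A. Varga, ``Computation of general inner-outer and
spectral factorizations,'' \emph{IEEE Trans. Automat. Control}, vol. 45, 2000.

\bibitem{ZDG} K. Zhou, J. C. Doyle and K. Glover, \emph{Robust and Optimal
Control}, Prentice Hall, 1996.

\end{thebibliography}
\end{document}
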